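# A Short Proof of the Optimal $K$-Norm Mechanism under Invariant Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some statistics of a database are published exactly, the differences that a privacy mechanism must hide may span only a proper subspace. Cho and Awan (2024) showed that $K$-norm noise on this subspace, built from the convex hull of those differences, is private and optimal. We give a short, self-contained proof of their theorem. We write the hull norm as the least cost of assembling a vector from the differences. Applying a competing norm to such a sum proves optimality, and two special cases of that inequality show that the mechanism is well defined and exactly calibrated. Adding one term to the sum proves privacy. No auxiliary lemma, projection or post-processing step is needed.

## 1. Introduction

Differential privacy (DP) (Dwork et al., 2006) asks that adjacent databases produce nearly the same output distribution. Agencies that use it must often publish some quantities without noise, as the US Census Bureau did with state populations in 2020 (Abowd et al., 2022). These quantities are called *invariants*. The Semi-DP framework of Cho and Awan (2024), which develops a notion of Awan and Vadhan (2023), accounts for them by comparing only databases that share the published invariant.

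Under this restriction, a query may be unable to move in certain directions. The convex hull of its sensitivity space then has empty interior and is not a norm ball of the ambient space. The main theorem of Cho and Awan (2024, Section 4.2) states that the $K$-norm mechanism of this hull, run within its span, is nevertheless private and optimal. This paper gives a simpler proof of that theorem.

### 1.1 Related Literature

Hardt and Talwar (2010) introduced the $K$-norm mechanism and proved its privacy by comparing a density with its translate. Xiao and Xiong (2015) used the sensitivity hull for location data. Awan and Slavković (2021, Lemma 3.18 and Theorem 3.19) proved optimality in full rank. They first check that the hull is a norm ball and then observe that it lies in every convex set containing the sensitivity space. Joseph and Yu (2024) also begin with the norm-ball check in their applications. Noise that respects linear invariants is studied by Gao et al. (2022), Dharangutte et al. (2023), and Lafferty and Roy (2026).

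The closest argument to ours, and the only proof we know of the theorem in arbitrary rank, is that of Cho and Awan. In the October 2024 version it has five steps:

1. A lemma shows that the hull is a norm ball in its span.
2. A proposition states that the sensitivity equals one after an isomorphism of the span with $\mathbb R^s$.
3. A second lemma treats the component of the query orthogonal to the span.
4. Privacy of the $K$-norm mechanism is invoked in $\mathbb R^s$ and carried back by two post-processing steps.
5. Minimality of the hull is transported through the isomorphism.

Our ingredients are classical. The least-cost formula is the *atomic norm* formula of Chandrasekaran et al. (2012, Section 2.1), who credit Bonsall (1991). Our optimality inequality expresses the observation of Awan and Slavković in terms of norms, and our density comparison is that of Hardt and Talwar. We prove each in place. The simplification comes from how they are combined.

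### 1.2 Our Contributions

- **Optimality First:** We prove the optimality inequality before knowing that the hull defines a norm. Positive definiteness, integrability and unit sensitivity then follow from special cases of it. This replaces steps 1, 2 and 5.
- **Privacy Without a Reduction:** One translation inside the span compares the two output distributions directly. This replaces steps 3 and 4, including the full-rank theorem on which they rest. It also avoids the lemma of step 3, which needs a small correction (Example 2).

### 1.3 Paper Organization

Section 2 fixes the definitions, and Section 3 states the theorem. Section 4 gives two examples, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Preliminaries on Differential Privacy

### 2.1 Privacy with Invariants

Let $\mathcal D$ be a dataspace with a metric $\operatorname{dist}$, and let $\mathcal D_t$ consist of the databases whose invariant equals the published value $t$. An *adjacency function* is a symmetric map $A:\mathcal D_t\times\mathcal D_t\to\{0,1\}$ with $A(X,X)=1$. Cho and Awan use
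$$A_{a(t)}(X,X')=\mathbf 1\{\operatorname{dist}(X,X')\le a(t)\},$$
where $a(t)$ is their semi-adjacent parameter. Its value plays no role in the proof, so we allow any $A$.

For distributions $P$ and $Q$, the tradeoff function is
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Qh:\ \mathbb E_Ph\le1-\alpha\},$$
where $h$ ranges over measurable functions with values in $[0,1]$.

**Definition 1** (Pure Semi-DP: Dong et al., 2022; Cho and Awan, 2024). Let $\epsilon>0$. A mechanism $M$ is $(\mathcal D_t,A,f_{\epsilon,0})$-DP if, whenever $A(X,X')=1$ and $\alpha\in[0,1]$,
$$T(M(X),M(X'))(\alpha)\ \ge\ f_{\epsilon,0}(\alpha):=\max\{0,\ 1-e^\epsilon(1-\alpha),\ e^{-\epsilon}\alpha\}.$$

### 2.2 Sensitivity Space and Containment Order

The *sensitivity space* of a query $\phi:\mathcal D_t\to\mathbb R^d$ and its span are
$$S=\{\phi(X)-\phi(X'):A(X,X')=1\},\qquad E=\operatorname{span}(S).$$
Thus $0\in S=-S$. As in Cho and Awan (2024), $S$ is assumed bounded. It need not be finite or closed.

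If $S=\{0\}$, adjacent databases give the same answer, so adding no noise is private and optimal. We therefore assume $S\ne\{0\}$.

For a norm $\|\cdot\|_H$ on a subspace of $\mathbb R^d$ containing $S$, define its sensitivity and calibrated ball by
$$\Delta_H=\sup_{u\in S}\|u\|_H\in(0,\infty),\qquad B_H=\{v:\|v\|_H\le\Delta_H\}.$$
The associated mechanism adds noise with density proportional to $\exp(-\epsilon\|v\|_H/\Delta_H)$ on that subspace.

**Definition 2** (Optimal $K$-norm mechanism: Awan and Slavković, 2021). The mechanism of a norm is *optimal* if its calibrated ball is contained in $B_H$ for every such norm $\|\cdot\|_H$.

The competitors include all norms on $E$ and all norms on $\mathbb R^d$.

## 3. Optimal $K$-Norm Mechanism

Let $K$ be the convex hull of $S$, and put
$$\|v\|_K=\inf\{c\ge0:v\in cK\},\qquad v\in E.$$
The mechanism is
$$M(X)=\phi(X)+W,\qquad W\text{ has density } g(w)\propto e^{-\epsilon\|w\|_K}\tag{1}$$
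with respect to Lebesgue measure on $E$.

This is Algorithm 2 of Cho and Awan. That algorithm chooses a linear isomorphism $\theta:E\to\mathbb R^s$, draws $V$ with density proportional to $\exp(-\epsilon\|\theta^{-1}v\|_K)$, and adds $\theta^{-1}V$. Since $\theta$ has constant Jacobian, $\theta^{-1}V$ has the law of $W$.

**Theorem 1** (Cho and Awan, 2024). *Let $S$ be bounded and nonzero, of any rank. Then $\|\cdot\|_K$ is a norm on $E$ with $\Delta_K=1$, and the mechanism (1) is well defined. It satisfies $(\mathcal D_t,A,f_{\epsilon,0})$-DP and is the optimal $K$-norm mechanism.*

Taking $A=A_{a(t)}$ gives the original theorem, together with its two preparatory results on the norm and its sensitivity.

**Remark 1.** A later revision of Cho and Awan's paper allows more general symmetric adjacency functions and uses the closed hull $\overline K$. Theorem 1 covers both changes. Indeed, $K\subseteq\overline K\subseteq\{v:\|v\|_K\le1\}$. The first and last sets induce the same norm, so $\overline K$ induces it too.

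## 4. Application to Count Invariants

**Example 1** (A $2\times2$ table with fixed margins). Let $\phi$ be the table, let its one-way margins be invariant and positive, and call databases adjacent when they differ in at most three records. Two tables with these margins differ by $kb$, where $b=(1,-1,-1,1)$ and $k\in\mathbb Z$. This requires changing at least $2|k|$ records, so adjacency forces $|k|\le1$.

Because the margins are positive, some two records differ in both features. Exchanging their second features gives $|k|=1$. Hence $S=\{0,\pm b\}$ and $\|cb\|_K=|c|$. The optimal mechanism releases $\phi(X)+Lb$, where $L$ is a single Laplace variable of scale $1/\epsilon$.

**Example 2** (A disconnected dataspace). Let $\mathcal D=\{0,1\}^5$ with Hamming distance, and let $\phi(X)=X$. Suppose the invariant reveals that the number of ones is either one or four.

Distinct databases in $\mathcal D_t$ are at distance two if they have the same number of ones, and at distance at least three otherwise. Any record can be changed by exchanging it with a record of the opposite value, so the semi-adjacent parameter is $a(t)=2$. Thus $S=\{e_i-e_j:1\le i,j\le5\}$, and $E$ is the hyperplane of vectors with sum zero.

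The component of $\phi(X)$ orthogonal to $E$ takes both values $\frac15(1,\dots,1)$ and $\frac45(1,\dots,1)$. The lemma in Appendix A.5 of the October 2024 version asserts that this component is constant over all databases. In general it is constant only on each connected component of the adjacency graph. That weaker fact suffices to repair the original argument. Our proof never uses the orthogonal component and applies here unchanged.

## 5. Conclusion and Discussion

Rank deficiency needs no separate treatment. Optimality uses only that vectors of $E$ are nonnegative combinations of elements of $S$. Privacy uses, in addition, only that translation by an element of $S$ preserves Lebesgue measure on $E$.

As in the original theorem, optimality refers to the containment order among norm mechanisms, and privacy concerns adjacent databases with the same invariant. In Example 2, for instance, the output reveals which connected component contains the database.

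## Appendix A. Proof of Theorem 1

A *representation* of $v\in E$ is a finite sum $v=\sum_ic_iu_i$ with $c_i\ge0$ and $u_i\in S$. Its *cost* is $\sum_ic_i$. Since $S=-S$, every $v\in E$ has a representation. By the definition of the convex hull, $cK$ is the set of vectors having a representation of cost $c$. Therefore
$$\|v\|_K=\inf\Big\{\sum_ic_i:\ v=\sum_ic_iu_i,\ c_i\ge0,\ u_i\in S\Big\}<\infty.$$
Representations can be added, scaled and negated, so $\|\cdot\|_K$ is a seminorm.

**Optimality.** Let $\|\cdot\|_H$ be a norm on a subspace containing $S$. Every representation of $v$ gives $\|v\|_H\le\sum_ic_i\|u_i\|_H\le\Delta_H\sum_ic_i$. Taking the infimum,
$$\|v\|_H\le\Delta_H\|v\|_K\qquad(v\in E).\tag{2}$$

For the Euclidean norm, (2) reads $\|v\|_K\ge\|v\|_2/\Delta_2$. Hence $\|\cdot\|_K$ is a norm and $e^{-\epsilon\|\cdot\|_K}$ is integrable on $E$, so (1) is well defined.

We may now take $H=K$ in (2), which gives $\Delta_K\ge1$. The representations $u=1\cdot u$ give $\Delta_K\le1$. With $\Delta_K=1$, inequality (2) says that $B_K\subseteq B_H$ for every $H$, which is optimality.

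**Privacy.** Let $A(X,X')=1$ and $u=\phi(X)-\phi(X')\in S$. Appending $u$ to a representation of $w$ gives $\|w+u\|_K\le\|w\|_K+1$, so $g(w)\le e^\epsilon g(w+u)$. Translation by $u$ preserves Lebesgue measure on $E$. Hence, for every measurable $h:\mathbb R^d\to[0,1]$,
$$
\begin{aligned}
\mathbb E\,h(M(X))&=\int_E h(\phi(X')+w+u)\,g(w)\,dw\\
&\le e^\epsilon\int_E h(\phi(X')+w+u)\,g(w+u)\,dw
=e^\epsilon\,\mathbb E\,h(M(X')).
\end{aligned}\tag{3}
$$

This is $\epsilon$-DP in its usual form. To obtain Definition 1, suppose $\mathbb E\,h(M(X))\le1-\alpha$, and put $\beta=1-\mathbb E\,h(M(X'))\ge0$. Applying (3) with $X$ and $X'$ exchanged gives $\beta\ge1-e^\epsilon(1-\alpha)$. Applying (3) to $1-h$ gives $\beta\ge e^{-\epsilon}\alpha$. Thus $\beta\ge f_{\epsilon,0}(\alpha)$. $\blacksquare$
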